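\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\nr}[1]{\left\|#1\right\|}
\newcommand{\bigo}{\mathcal O}

\begin{document}

\title{A short proof that Anderson acceleration scales the linear convergence
rate by the optimization gain (at every depth)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Evans, Pollock, Rebholz and Xiao showed that, up to terms quadratic in the
stored residuals, Anderson acceleration multiplies the rate of a contractive
fixed point iteration by the gain of its optimization problem. This paper
gives a short proof of their theorem for all depths and damping factors. The
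idea is to linearize at the iterate that the step produces. Averaging this
linearization gives the new residual directly, and the triangle inequality
bounds the remainder. The proof uses neither the fixed point nor the
optimality conditions for the coefficients. It holds in any Banach space,
gives an explicit constant, and removes the hypothesis that certain
coefficients stay away from zero.
\end{abstract}

\section{Introduction}

Anderson acceleration \cite{A65} modifies a fixed point iteration
$x_{k+1}=g(x_k)$ by combining the last $m+1$ steps, with coefficients that
make the corresponding combination of residuals as small as possible. Devised
for integral equations, it is now common in electronic structure calculations
\cite{FS09} and flow problems \cite{PRX19}. Its history and implementation are
described in \cite{S25,WN11}.

Toth and Kelley \cite{TK15} proved local convergence for smooth contractions
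when the coefficients remain bounded. Evans, Pollock, Rebholz and Xiao
\cite{EPRX}, building on \cite{PRX19}, then explained the speedup through the
estimate
\begin{equation}\label{eqn:eprx}
\nr{w_{k+1}}\le\theta_k\big((1-\beta_{k-1})+\kappa\beta_{k-1}\big)\nr{w_k}
+\sum_{n=0}^{m}\bigo\big(\nr{w_{k-n}}^2\big).
\end{equation}
Here $w_{k+1}=g(x_k)-x_k$ is the residual, $\kappa$ the contraction constant,
$\beta_{k-1}$ the damping factor, and $\theta_k\le1$ the gain of the
optimization problem. Their argument sums by parts, applies Taylor's theorem
twice, and controls differences of iterates through the normal equations of
two forms of the least-squares problem. They carry this out for $m=1$ and
$m=2$, and state the general case without proof.

Pollock and Rebholz \cite{PR21} combined the same expansion with a $QR$
analysis to treat general $m$. They obtain sharper higher order terms under a
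different hypothesis, a quantitative linear independence of residual
differences; that refinement is not treated here. Li and Bao \cite{LB23}
proved a local version of \eqref{eqn:eprx} on Riemannian manifolds, using a
chain of intermediate points that ends at the averaged iterate. The shortest
earlier route known to us, and the closest to ours, is to linearize at the
fixed point, as in \cite{TK15} and in Chen and Kelley \cite{CK19}. Ling, Xiong
and Liang \cite[proof of Theorem 3.1]{LXL25} keep track of the gain in such an
argument, and the undamped case of \eqref{eqn:eprx} can be extracted from
their induction step. They split the new residual at the averaged iterate,
bound one part by contractivity, and treat the other by expanding $g$ about
the fixed point, both at the stored iterates and at their average.

The aim of this paper is to prove \eqref{eqn:eprx} more directly, by
linearizing at the \emph{new iterate}. The unknown residual is then the
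constant term of the expansion, and the linear term averages to an operator
acting on the optimized residual. So there is nothing to split, no auxiliary
point to introduce, and only one kind of remainder to bound. This choice of
base point is our contribution. Averaging a linearization against
coefficients with bounded $\ell^1$ norm goes back at least to \cite{TK15}, the
gain comes from \cite{PRX19,EPRX}, and the elementary relations
\eqref{eqn:mean} and \eqref{eqn:pair} below appear in similar form in
\cite{EPRX}.

The algorithm and notation are recalled in \S\ref{sec:anderson}. The two steps
of the proof are given in \S\ref{sec:tech} and combined in \S\ref{sec:rates}.
An exact scalar calculation in \S\ref{sec:test} illustrates the quadratic
terms, and \S\ref{sec:conc} concludes.

\section{Anderson acceleration}\label{sec:anderson}

Let $X$ be a real Banach space and let $g:X\to X$. As in \cite{EPRX}, the
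residual of an iterate $x_j$ is written $w_{j+1}=g(x_j)-x_j$.

\begin{alg}[Anderson iteration]\label{alg:anderson}
Fix a depth $m\ge0$, a point $x_0\in X$, and damping factors $0<\beta_k\le1$
with $\beta_0=1$. For $k=1,2,\ldots$, let $m_{k-1}=\min\{k-1,m\}$ and
$S_k=\{k-1-m_{k-1},\ldots,k-1\}$.
\begin{itemize}
\item[{[a.]}] Choose real numbers $\alpha_j^k$, $j\in S_k$, that minimize the
norm of $w_k^\alpha=\sum_{j\in S_k}\alpha_j^kw_{j+1}$ subject to
$\sum_{j\in S_k}\alpha_j^k=1$.
\item[{[b.]}] Set
\begin{equation}\label{eqn:update}
x_k=\sum_{j\in S_k}\alpha_j^k\,(x_j+\beta_{k-1}w_{j+1}).
\end{equation}
\end{itemize}
\end{alg}

The first step is $x_1=g(x_0)$, and any minimizer may be taken in [a.].
Because the coefficients sum to one, \eqref{eqn:update} can be rewritten as
\begin{equation}\label{eqn:mean}
\sum_{j\in S_k}\alpha_j^k\,(x_k-x_j)=\beta_{k-1}w_k^\alpha .
\end{equation}
The gain $\theta_k$ of the step that produces $x_k$ is defined
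by\footnote{This is the indexing used in the convergence proofs of \cite{EPRX}
and in \cite[(2.8)]{PR21}. The definition displayed in \cite[\S2]{EPRX} is
shifted by one.}
\begin{equation}\label{eqn:gain}
\nr{w_k^\alpha}=\theta_k\nr{w_k},
\end{equation}
with $\theta_k=0$ if $w_k=0$. Since $w_k$ is one of the combinations allowed
in [a.], we have $0\le\theta_k\le1$. The sizes of the coefficients and of the
stored residuals are measured by
\[
M_k=\sum_{j\in S_k}|\alpha_j^k|,\qquad
\rho_k=\max_{j\in S_k}\nr{w_{j+1}}=\max_{0\le n\le m_{k-1}}\nr{w_{k-n}}.
\]

\section{Technical preliminaries}\label{sec:tech}

The proof consists of an expansion of the residual, which uses smoothness, and
a bound on distances, which uses contractivity.

\begin{assumption}\label{assume:g}
The map $g$ is Fr\'echet differentiable, and there are constants
$\kappa,\hat\kappa\ge0$ such that $\nr{g'(x)}\le\kappa$ and
$\nr{g'(x)-g'(y)}\le\hat\kappa\nr{x-y}$ for all $x,y\in X$.
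\end{assumption}

\begin{assumption}\label{assume:contract}
We have $\kappa<1$ and $\nr{g(x)-g(y)}\le\kappa\nr{x-y}$ for all $x,y\in X$.
\end{assumption}

Both hold in the setting of \cite{EPRX}, where $X$ is a Hilbert space and $g$
is a $C^2$ contraction with $\nr{g'}\le\kappa<1$ and $\nr{g''}\le\hat\kappa$.

\subsection{Expansion of the residual}

\begin{lemma}\label{lem:expand}
Under Assumption \ref{assume:g}, for every $k\ge1$,
\begin{equation}\label{eqn:expand}
\nr{w_{k+1}}\le\theta_k\big((1-\beta_{k-1})+\kappa\beta_{k-1}\big)\nr{w_k}
+\frac{\hat\kappa}{2}\sum_{j\in S_k}|\alpha_j^k|\nr{x_k-x_j}^2 .
\end{equation}
\end{lemma}

\begin{proof}
The map $x\mapsto g(x)-x$ has a $\hat\kappa$-Lipschitz derivative, so Taylor's
theorem at $x_k$ gives, for each $j\in S_k$,
\[
w_{k+1}-w_{j+1}=\big(g'(x_k)-I\big)(x_k-x_j)+R_j,
\qquad \nr{R_j}\le\frac{\hat\kappa}{2}\nr{x_k-x_j}^2 .
\]
Multiply by $\alpha_j^k$, sum over $j$, and use \eqref{eqn:mean} to get
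\begin{equation}\label{eqn:identity}
w_{k+1}=(1-\beta_{k-1})\,w_k^\alpha+\beta_{k-1}\,g'(x_k)w_k^\alpha
+\sum_{j\in S_k}\alpha_j^kR_j .
\end{equation}
Taking norms and using $\nr{g'(x_k)}\le\kappa$ and \eqref{eqn:gain} gives
\eqref{eqn:expand}.
\end{proof}

\subsection{Relating distances between iterates to residuals}

\begin{lemma}\label{lem:dist}
Under Assumption \ref{assume:contract},
$\nr{x_k-x_j}\le 3M_k\rho_k/(1-\kappa)$ for all $k\ge1$ and $j\in S_k$.
\end{lemma}

\begin{proof}
For $i,j\in S_k$ we have $x_i-x_j=g(x_i)-g(x_j)-(w_{i+1}-w_{j+1})$, and hence
\begin{equation}\label{eqn:pair}
(1-\kappa)\nr{x_i-x_j}\le\nr{w_{i+1}-w_{j+1}}\le2\rho_k .
\end{equation}
By \eqref{eqn:update},
\[
\nr{x_k-x_j}
=\Big\|\sum_{i\in S_k}\alpha_i^k\,(x_i-x_j+\beta_{k-1}w_{i+1})\Big\|
\le M_k\Big(\frac{2\rho_k}{1-\kappa}+\rho_k\Big)
\le\frac{3M_k\rho_k}{1-\kappa}. \qedhere
\]
\end{proof}

\section{Convergence rate for every depth $m$}\label{sec:rates}

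\begin{theorem}[Residual bound for depth $m$]\label{thm:main}
Under Assumptions \ref{assume:g} and \ref{assume:contract}, the residuals of
Algorithm \ref{alg:anderson} satisfy, for every $m\ge0$ and $k\ge1$,
\begin{equation}\label{eqn:main}
\nr{w_{k+1}}\le\theta_k\big((1-\beta_{k-1})+\kappa\beta_{k-1}\big)\nr{w_k}
+\frac{9\hat\kappa M_k^3}{2(1-\kappa)^2}\,
\max_{0\le n\le m_{k-1}}\nr{w_{k-n}}^2 .
\end{equation}
In particular, if the coefficients $\alpha_j^k$ remain bounded, then
\eqref{eqn:eprx} holds with constants independent of $k$.
\end{theorem}

\begin{proof}
Substituting Lemma \ref{lem:dist} into \eqref{eqn:expand} gives
\eqref{eqn:main}. If $|\alpha_j^k|\le A$ for all $j$ and $k$, then
$M_k\le(m+1)A$, and bounding the maximum by the sum gives \eqref{eqn:eprx}.
\end{proof}

\begin{remark}[Strength of the result]
Theorem \ref{thm:main} contains Theorem 4.1 ($m=1$), Theorem 4.2 ($m=2$) and
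Proposition 4.3 (general $m$) of \cite{EPRX}. Each of these assumes bounded
coefficients; for $m=1$, the bound on $\alpha^k_{k-1}$ also bounds
$\alpha^k_{k-2}=1-\alpha^k_{k-1}$. They assume in addition that
$\alpha^k_{k-1}$, and for $m\ge2$ also $1-\alpha^k_{k-m-1}$, stay away from
zero. These conditions are not needed. The minimization serves only to ensure
$\nr{w_k^\alpha}\le\nr{w_k}$, so for $w_k\ne0$ the bound \eqref{eqn:main}
holds for any coefficients with sum one, including those from a regularized or
inexact solve.
\end{remark}

\begin{remark}[Noncontractive maps]\label{rem:nc}
Lemma \ref{lem:expand} does not require $\kappa<1$. With $e_n=x_n-x_{n-1}$ we
have $x_k-x_j=e_k+\cdots+e_{j+1}$, so by Cauchy--Schwarz the last term of
\eqref{eqn:expand} is at most
$\frac12(m+1)\hat\kappa M_k\sum_{n=0}^{m_{k-1}}\nr{e_{k-n}}^2$. This proves
the estimate for noncontractive maps in \cite[\S5.3]{EPRX} as well.
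\end{remark}

\begin{remark}[Comparison with linearization at the fixed point]
Let $x^*$ be the fixed point, and put $z=\sum_j\alpha_j^kx_j$ and
$\Delta(x)=g(x)-x^*-g'(x^*)(x-x^*)$. For $\beta_{k-1}=1$, the argument of
\cite{LXL25} rests on the decomposition
\[
w_{k+1}=\big(g(x_k)-g(z)\big)+\Delta(z)-\sum_{j\in S_k}\alpha_j^k\Delta(x_j),
\]
whose three terms are estimated separately. Identity \eqref{eqn:identity}
needs no splitting at $z$ and has no counterpart of $\Delta(z)$. Its remainder
involves only distances between iterates, which is why it also yields Remark
\ref{rem:nc}. The price is a constant that is cubic in $M_k$, where
linearization at $x^*$ gives a quadratic one. This does not affect
\eqref{eqn:eprx}.
\end{remark}

\section{An illustrative test in the scalar case}\label{sec:test}

The following exact calculation is not part of the proof. It shows that
\eqref{eqn:expand} can be an equality, and illustrates the observation of
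\cite{EPRX} that acceleration can slow a quadratically convergent iteration.

Let $g(x)=-x^2$ on $[-\frac14,\frac14]$, continued by its tangent lines
outside this interval, so that $\kappa=\frac12$ and $\hat\kappa=2$. Take
$m=1$, no damping, and $x_0=\varepsilon\in(0,\frac14]$. Then
$x_1=-\varepsilon^2$, and with $D=1+\varepsilon-\varepsilon^2$,
\[
\alpha_0^2=\frac{\varepsilon(1-\varepsilon)}{D},\qquad
\alpha_1^2=\frac1D,\qquad \theta_2=0,\qquad x_2=-\frac{\varepsilon^3}{D}.
\]
Both coefficients are positive and $R_j=(x_2-x_j)^2$, so \eqref{eqn:expand}
holds with equality at $k=2$. The new residual is
$w_3=\varepsilon^3(1+\varepsilon)^2(1-\varepsilon)/D^2\sim\varepsilon^3$ as
$\varepsilon\to0$, whereas an unaccelerated step from $x_1$ leaves the
residual $\varepsilon^4-\varepsilon^8$. Since $|w_2|^2\sim\varepsilon^4$, the
example also shows that the older residuals cannot simply be dropped from
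\eqref{eqn:eprx}.

\section{Conclusion}\label{sec:conc}

The residual estimate of Evans, Pollock, Rebholz and Xiao follows from one
Taylor expansion about the new iterate, averaged with the Anderson
coefficients. The linear part gives the damped fixed point rate times the
gain, and contractivity makes the remainder quadratic in the stored residuals.
The argument is the same at every depth, and needs no inner product and no
lower bound on any coefficient.

\begin{thebibliography}{99}

\bibitem{A65}
D.~G. Anderson, Iterative procedures for nonlinear integral equations,
\emph{J. ACM} 12 (1965), 547--560.

\bibitem{CK19}
X.~Chen and C.~T. Kelley, Convergence of the EDIIS algorithm for nonlinear
equations, \emph{SIAM J. Sci. Comput.} 41 (2019), A365--A379.

\bibitem{EPRX}
C.~Evans, S.~Pollock, L.~G. Rebholz and M.~Xiao, A proof that Anderson
acceleration improves the convergence rate in linearly converging fixed point
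methods (but not in those converging quadratically), \emph{SIAM J. Numer.
Anal.} 58 (2020), 788--810. Descriptions and numbering here refer to the
preprint, arXiv:1810.08455.

\bibitem{FS09}
H.~Fang and Y.~Saad, Two classes of multisecant methods for nonlinear
acceleration, \emph{Numer. Linear Algebra Appl.} 16 (2009), 197--221.

\bibitem{LB23}
Z.~Li and C.~Bao, Riemannian Anderson mixing methods for minimizing
$C^2$-functions on Riemannian manifolds, arXiv:2309.04091.

\bibitem{LXL25}
Y.~Ling, Z.~Xiong and J.~Liang, Convergence analysis of Anderson acceleration
for nonlinear equations with H\"older continuous derivatives,
arXiv:2507.15322.

\bibitem{PR21}
S.~Pollock and L.~G. Rebholz, Anderson acceleration for contractive and
noncontractive operators, \emph{IMA J. Numer. Anal.} 41 (2021), 2841--2872;
arXiv:1909.04638.

\bibitem{PRX19}
S.~Pollock, L.~G. Rebholz and M.~Xiao, Anderson-accelerated convergence of
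Picard iterations for incompressible Navier--Stokes equations, \emph{SIAM J.
Numer. Anal.} 57 (2019), 615--637.

\bibitem{S25}
Y.~Saad, Acceleration methods for fixed-point iterations, \emph{Acta Numer.}
34 (2025), 805--890.

\bibitem{TK15}
A.~Toth and C.~T. Kelley, Convergence analysis for Anderson acceleration,
\emph{SIAM J. Numer. Anal.} 53 (2015), 805--819.

\bibitem{WN11}
H.~F. Walker and P.~Ni, Anderson acceleration for fixed-point iterations,
\emph{SIAM J. Numer. Anal.} 49 (2011), 1715--1735.

\end{thebibliography}

\end{document}
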